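# Deep Is Not Shallow on Graphs: Exponential Separations Between Graph Neural Tangent Kernels with Three or More Blocks

Claude

*Autonomous unpublished manuscript*

## Abstract

A Graph Neural Tangent Kernel (GNTK) has $L$ aggregation steps, each followed by $R$ fully-connected ReLU layers. For fully-connected networks on the sphere, depth does not change the function space of the tangent kernel, up to parity. One might therefore expect $R$ to matter little. We show that it can change the sample complexity exponentially. We compare GNTKs that differ only in $R$, on graphs of arbitrary size with normalized real features in a fixed cone of $\mathbb R^d$. For every $L\ge3$ and every $R$, we construct one distribution on forests with $d=2$, and an explicit target, that the $R$-layer GNTK learns from $n$ samples at rate $\tilde O(n^{-1/2})$. With any other number of layers, larger or smaller, kernel regression with any ridge has error at least $1/\mathrm{polylog}(n)$. Conversely, for fixed $d$, an inverse polylogarithmic rate is always attainable for targets of bounded $R$-layer norm. For $L=2$ a polynomial rate is attainable, but its worst-case exponent is $O(1/d)$.

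## 1 Introduction

GNTKs, introduced by Du et al. (2019), describe infinitely wide graph neural networks (GNNs) trained by gradient descent. A GNTK has two depth parameters. The number $L$ of BLOCK operations determines how far information travels. The number $R$ of fully-connected layers in each BLOCK determines how much processing takes place between two aggregations. Du et al. prove a sample complexity bound for a single BLOCK. Their experiments use many BLOCKs, tune $R$ over $\{1,2,3\}$, and find that additional layers gain about $0.8\%$ in accuracy.

Existing theory suggests that this gain should be small. On the sphere, fully-connected ReLU tangent kernels of all depths have the same reproducing kernel Hilbert space (RKHS), up to parity (Bietti and Bach, 2021; Chen and Xu, 2021; see also Geifman et al., 2020). Depth does help convolutional kernels (Bietti, 2022), but there the extra layers combine more patches, which corresponds to increasing $L$. Davidson and Dym (2025) show that random GNNs separate some graphs very weakly, again as a function of $L$. The familiar exponential lower bounds compare a kernel with finite networks (Yehudai and Shamir, 2019; Ganguli and Constantinescu, 2026). None of these results separates two tangent kernels with the same activation and the same connectivity. How much can a GNTK be improved by changing $R$ alone?

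In this paper, we show that the worst-case gain is constant for one BLOCK, polynomial for two, and exponential for three or more.

**Our Contributions.** We fix $L$, sum or mean aggregation, and the READOUT operation. Features are real, normalized, and lie in a fixed cone of $\mathbb R^d$. We take a target of unit norm for the GNTK with $R$ layers, which that kernel learns at rate $\tilde O(n^{-1/2})$, and learn it using $R'\ne R$ layers.

First, for $L\ge3$ we give one distribution on which every $R'\ne R$ has error at least $1/\mathrm{polylog}(n)$. The target is simply the untrained GNN with constant output weights. Second, for $L=2$ the same construction gives a curse of dimensionality. Finally, we prove upper bounds of the same form in both cases.

| BLOCKs | Error attainable with $R'$ layers | Error forced by our construction |
|---|---|---|
| $L=1$ | $\tilde O(n^{-1/2})$, by the spectral results above | none |
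| $L=2$ | $O(n^{-c})$ | $n^{-C_0/d}$, for $d\ge C_0$ |
| $L\ge3$ | $O((\log n)^{-c})$ | $(\log n)^{-C_0L}$, for $d\ge2$ |

Here $C_0$ is an absolute constant, and $c>0$ depends on the architectures, on $d$ and on the cone.

Section 2 fixes notation, Section 3 constructs the hard graphs, and Section 4 states the learning bounds. All proofs are in Appendix A.

## 2 Preliminaries

Node features lie in the cone $\{h\in\mathbb R^d: e\cdot h\ge\gamma\|h\|\}$, where $d\ge2$, $e$ is a unit vector and $0<\gamma\le1/\sqrt2$. Taking $\gamma=d^{-1/2}$ covers all nonnegative features. We write $\mathcal N[u]$ for the closed neighborhood of $u$, and $\hat x=x/\|x\|$. The scaling factor is either $c_u=1$ or $c_u=1/|\mathcal N[u]|$. The constants $c,C$, and those in $O(\cdot)$ and $\asymp$, depend only on $L,R,R',d,\gamma$.

**Fully-Connected Layers.** Let
$$\kappa(t)=\frac{\sqrt{1-t^2}+(\pi-\arccos t)\,t}{\pi}$$
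be the arc-cosine kernel (Cho and Saul, 2009). Starting from $k_0(t)=t$ and $Q_0=0$, define
$$k_r=\kappa\circ k_{r-1},\qquad P_r=k_r',\qquad Q_r=Q_{r-1}\cdot(\kappa'\circ k_{r-1})+k_r .$$

**Lemma 2.1.** Let $r\ge1$ and $b=1/(3\pi)$.

1. The functions $k_r,P_r,Q_r$ have nonnegative Taylor coefficients, with sums $1,1,r$. Coefficientwise, $Q_r\ge k_r\ge2^{1-r}\kappa$. Also $k_r(0)\ge1/\pi$. For even $j\ge2$, the coefficient of $t^j$ in $\kappa$ is $\asymp j^{-5/2}$.
2. With $t=1-\delta^2/2$, the three functions are analytic in $\delta$ on a neighborhood of $[0,\sqrt2]$, and $1-k_r(t)\asymp1-t$ for $t\in[0,1]$. They are $\frac12$-Hölder in $t\in[0,1]$, and their Taylor coefficients beyond degree $K$ sum to $O(K^{-1/2})$.
3. The coefficients of $\delta,\delta^3,\delta^5$ in $k_r(1-\delta^2/2)$ are $0$, $br$ and $br\beta_r$, where
$$\beta_r=\frac1{40}+\frac{b^2}{4}(r-1)(8r-13).$$
The sequence $\beta_1,\beta_2,\dots$ is positive and strictly increasing.

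**BLOCK Operation.** We write the recursion of Du et al. with feature maps, as Bietti and Mairal (2019) do for convolutional networks. For a series $A(t)=\sum a_jt^j$, let $\Phi_A(z)=\bigoplus_j\sqrt{a_j}\,z^{\otimes j}$. Start from $h_u^{(0)}=\psi_u^{(0)}=h_u$. Round $\ell$ first aggregates,
$$x=x_u^{(\ell)}=c_u\sum_{v\in\mathcal N[u]}h_v^{(\ell-1)},\qquad \tau=\tau_u^{(\ell)}=c_u\sum_{v\in\mathcal N[u]}\psi_v^{(\ell-1)},$$
and then applies the $R$ layers:
$$h_u^{(\ell)}=\|x\|\Phi_{k_R}(\hat x),\qquad \psi_u^{(\ell)}=\big(\tau\otimes\Phi_{P_R}(\hat x)\big)\oplus\|x\|\Phi_{Q_R}(\hat x).\tag{1}$$
Both outputs are zero if $x=0$. Inner products of the $h_u^{(\ell)}$ and of the $\psi_u^{(\ell)}$ are the entries of the matrices $\Sigma^{(\ell)}_{(R)}$ and $\Theta^{(\ell)}_{(R)}$ of Du et al.

**READOUT Operation.** Let $\Psi_R(G)=\sum_u\psi_u^{(L)}$. With jumping knowledge, let $\Psi_R(G)=\bigoplus_{\ell=0}^L\sum_u\psi_u^{(\ell)}$. The GNTK is $\Theta_R(G,G')=\langle\Psi_R(G),\Psi_R(G')\rangle$, and $\|\cdot\|_R$ denotes its RKHS norm. Our results hold for both READOUT operations and both choices of $c_u$.

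**Normalization.** Define masses, which do not depend on $R$, by
$$M_u^{(0)}=\|h_u\|,\qquad M_u^{(\ell)}=c_u\sum_{v\in\mathcal N[u]}M_v^{(\ell-1)},\qquad M(G)=\sum_{\ell=0}^L\sum_uM_u^{(\ell)} .$$
The degree-one component of $h_u^{(\ell)}$ is a fixed positive multiple of $x_u^{(\ell)}$. By induction there are unit vectors $e_\ell$ such that
$$cM_u^{(\ell)}\le\langle e_\ell,x_u^{(\ell)}\rangle\le\|x_u^{(\ell)}\|\le M_u^{(\ell)},\qquad \|\tau_u^{(\ell)}\|\le\|\psi_u^{(\ell)}\|\le\sqrt{1+\ell R}\,M_u^{(\ell)}.\tag{2}$$
Let $\mathcal G$ be the set of graphs with $M(G)\le1$. On $\mathcal G$ we have $\Theta_R(G,G)\le1+LR$. All the maps above are positively homogeneous in the features, so this condition only fixes a scale. It does not restrict the number of nodes.

**The Target.** Our lower bounds use the single function
$$f_R(G)=\frac1{\sqrt\pi}\sum_u\|x_u^{(L)}\| .$$
This is the wide limit of the untrained GNN when the output weights on its last BLOCK all equal $1/\sqrt{\text{width}}$. Since $Q_R(0)\ge1/\pi$, equation (1) gives $\|f_R\|_R\le1$.

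## 3 Hard Pairs of Graphs

Fix $L\ge2$ and $R\ne R'$. We build random pairs of graphs that $f_R$ distinguishes, but that no function of moderate $\|\cdot\|_{R'}$ norm distinguishes on average.

### 3.1 Intuition of the Construction

Consider a hub that receives messages indexed by points on a random great circle of a high-dimensional sphere. Modulate the strengths of the messages at a high frequency. Two independent circles are far apart, so the inner product of two independent hubs is almost unaffected. The kernel can then detect the modulation only through the norm $\|x\|$ in (1), which is a single number.

We use two frequencies, with amplitudes that give exactly the same norm under $R'$ layers. The $\delta^3$ term of Lemma 2.1 is the one responsible for the equivalence of deep and shallow kernels. It cancels when the two frequencies are compared. The $\delta^5$ term does not cancel, and it leaves an inverse polynomial gap under $R$ layers.

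For $L=2$ the sphere lies in the input space. For $L\ge3$, an earlier BLOCK creates a sphere of any desired dimension from two-dimensional features.

### 3.2 Formulas for the Construction

Let $J$ be a large integer. If $L=2$, assume $d\ge3$ and put $p=d-1$. If $L\ge3$, put $p=\lfloor J^{1/13}\rfloor$.

**Legs.** A leg is a rooted tree whose features vanish except at distance $L-1$ from the root. We evaluate it with one extra neighbor attached to the root, whose state is zero.

**Lemma 3.1.** There is a leg with $O(J)$ nodes, whose features have norm at most $2$ and depend on $\zeta\in S^{p-1}$, with the following properties. Under $r\in\{R,R'\}$ layers, let $x(\zeta)$ and $\tau(\zeta)$ be the aggregated vectors of the root in round $L-1$. Then $\tau(\zeta)$ is affine in $\zeta$, and
$$\langle x(\zeta),x(\zeta')\rangle=s_r^2\,(1-\eta_r+\eta_r\,\zeta\cdot\zeta'),\qquad s_r\ge c,\quad 0<\eta_r\le\tfrac12 .$$
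Moreover, $\eta_R\asymp\eta_{R'}$, $\ \eta_{\max(R,R')}\ge\eta_{\min(R,R')}$, and $\eta_r^{5/2}J^2\to\infty$ as $J\to\infty$.

**Hubs.** Let $N=4J$ and $\theta_i=2\pi i/N$. For a linear isometry $U:\mathbb R^2\to\mathbb R^p$, put $\zeta_i=U(\cos\theta_i,\sin\theta_i)$. For $w\in[0,2]^N$, the tree $S(w,U)$ has a hub with feature zero, joined to the roots of $N$ legs. Leg $i$ has parameter $\zeta_i$, and its features are multiplied by $w_i$.

**The Two Graphs.** Define
$$K_r(\theta)=k_r(1-\eta_r+\eta_r\cos\theta),\qquad E_r(w)=\frac1{N^2}\sum_{i,j}w_iw_jK_r(\theta_i-\theta_j).$$
Let $v_i^+=\sqrt2\cos(J\theta_i)$ and $v_i^-=\cos(2J\theta_i)$, and set
$$\rho_r=\frac{E_r(v^-)}{E_r(v^+)},\qquad a^+=\sqrt{\rho_{R'}}\;v^+,\qquad a^-=v^- .$$
We will see that $\rho_r\to1/8$, so $|a_i^\pm|\le1$. Finally, let
$$G^\pm(U)=S(\mathbf 1+a^\pm,U)\ \sqcup\ S(\mathbf 1-a^\pm,U),$$
with all features multiplied by $J^{-L-3}$.

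**Proposition 3.2.** For all sufficiently large $J$, the forests $G^\pm(U)$ have $O(J^2)$ nodes and mass at most $1/2$. For every $U$,
$$|f_R(G^+(U))-f_R(G^-(U))|\ge J^{-L-12}.\tag{3}$$
For uniformly random $U$ and every $g$ in the RKHS of $\Theta_{R'}$,
$$\mathbb E\,|g(G^+(U))-g(G^-(U))|\le CJ^{-(p-3)/8}\,\|g\|_{R'}.\tag{4}$$

## 4 Theoretical Analysis of GNTKs with Different Numbers of Layers

We draw $G_1,\dots,G_n$ independently from a distribution $\mathcal D$ on $\mathcal G$, with labels $y_i=f(G_i)$. The population loss is
$$\mathcal L_{\mathcal D}(g)=\mathbb E\min\{1,|g(G)-f(G)|\},$$
and $\widehat{\mathcal L}(g)$ is its empirical version. We use the following standard bound.

**Theorem 4.1** (Bartlett and Mendelson, 2002). Fix $B>0$ and a kernel whose diagonal is at most $A^2$. With probability at least $1-1/n$, every $g$ of RKHS norm at most $B$ satisfies
$$\mathcal L_{\mathcal D}(g)\le\widehat{\mathcal L}(g)+O\big(AB/\sqrt n+\sqrt{\log n/n}\big).$$

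A *$\Theta_{R'}$-predictor* is any function in the span of the $\Theta_{R'}(\cdot,G_i)$ whose squared training error is at most that of the zero function. This includes the kernel regression predictor of Du et al., ridge regression with any ridge, and kernel gradient flow from zero with any stopping time.

**Theorem 4.2.** There is an absolute constant $C_0$ with the following property. Let $R\ge1$ and $f=f_R$. Suppose that $L\ge3$ and $d\ge2$, or that $L=2$ and $d\ge C_0$. Then there is a distribution $\mathcal D$ on forests in $\mathcal G$ such that:

1. The kernel matrix of $\Theta_R$ is almost surely invertible. With probability at least $1-1/n$, kernel regression with $\Theta_R$ has loss $O(\sqrt{\log n/n})$.
2. For every $R'\ne R$ and all $n\ge n_0(L,R,R',d,\gamma)$, with probability at least $1-1/n$, every $\Theta_{R'}$-predictor $g$ satisfies
$$\mathcal L_{\mathcal D}(g)\ge\begin{cases}(\log n)^{-C_0L}&\text{if }L\ge3,\\ n^{-C_0/d}&\text{if }L=2.\end{cases}$$

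The next theorem shows that both lower bounds have the right form.

**Theorem 4.3.** Let $R,R'\ge1$, let $\mathcal D$ be any distribution on $\mathcal G$, and let $\|f\|_R\le1$. With probability at least $1-1/n$, ridge regression with $\Theta_{R'}$ and a suitable ridge has loss
$$O\big(\sqrt{\log n/n}\big)\ \text{ if }L=1,\qquad O(n^{-c})\ \text{ if }L=2,\qquad O\big((\log n)^{-c}\big)\ \text{ if }L\ge3 .$$

Thus for $L\ge3$, changing $R$ can reduce the number of samples needed for error $\varepsilon$ from $\exp(\varepsilon^{-\Theta(1)})$ to $\tilde O(\varepsilon^{-2})$. No value of $R$ dominates another. In fixed dimension, three is the smallest number of BLOCKs at which an exponential gap occurs.

The exponents in the two theorems are not matched. Theorem 4.2 compares kernels with the same $L$, and it uses real-valued features and unbounded degrees. We do not prove it for one-hot features.

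## A Missing Proofs

### A.1 Proof of Lemma 2.1

We have $\kappa(0)=1/\pi$, $\kappa'(0)=1/2$, $\kappa(1)=\kappa'(1)=1$ and $\kappa''(t)=1/(\pi\sqrt{1-t^2})$. In particular $k_r\ge k_{r-1}/2$ coefficientwise. Part 1 follows.

Write $k_r(1-\delta^2/2)=1-\delta_r^2/2$. The identity $\kappa(\cos\alpha)=\cos\alpha+(\sin\alpha-\alpha\cos\alpha)/\pi$ gives
$$\delta_{r+1}^2=\delta_r^2-\frac4\pi\int_0^{\delta_r}s\arcsin(s/2)\,ds=\delta_r^2-2b\delta_r^3-\frac b{20}\delta_r^5+O(\delta_r^7).$$
The ratio $\delta_1^2/\delta^2$ is analytic, positive and at most $1$ on $[0,\sqrt2]$. Hence each $\delta_r$ is analytic in $\delta$, with $\delta_r\asymp\delta$. Also $\kappa'(1-\delta^2/2)=1-\frac2\pi\arcsin(\delta/2)$. This proves analyticity, and hence the Hölder bound. For $A\in\{k_r,P_r,Q_r\}$, the coefficients beyond degree $K$ sum to at most $2(A(1)-A(1-1/K))=O(K^{-1/2})$.

For part 3, write $\delta_r^2=\delta^2-2br\delta^3+A_r\delta^4-2B_r\delta^5+\cdots$. Then
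$$\delta_r^3=\delta^3-3br\delta^4+\tfrac32(A_r+b^2r^2)\delta^5+\cdots .$$
So $A_{r+1}=A_r+6b^2r$ and $B_{r+1}=B_r+\frac32b(A_r+b^2r^2)+b/40$, with $A_0=B_0=0$. Summing gives $A_r=3b^2r(r-1)$ and $B_r=br\beta_r$. ∎

### A.2 Proof of Lemma 3.1

If $L=2$, take a single edge, and give its non-root end the feature $e+\zeta$, where $\zeta$ is a unit vector of $e^\perp$. Then $x(\zeta)=\tau(\zeta)$ is a constant multiple of $e+\zeta$, and $\eta_r=1/2$.

Let $L\ge3$. Put $q=2p+2$ and $\xi=q^{-2}$. Attach $3q$ paths of length $L-1$ to the root. In a fixed plane containing $e$, let $v_j$ be the unit vector at angle $j\xi$ from $e$. Give the tip of path $j$ the feature $w_jv_j$, where $w_j\in[0,2]$.

The first nonzero message on each path travels toward the root without mixing with other messages. So in round $L-1$, the vectors $x$ and $\tau$ of the root are linear in $w$, and
$$\langle x(w),x(w')\rangle=c_*^2\,w^\top C_rw',\qquad (C_r)_{ij}=k_{(L-2)r}\big(\cos((i-j)\xi)\big).$$
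Here $c_*\ge c/q$ is a product of scaling factors. All angles are at most $3/q$, so $\mathbf 1^\top C_r\mathbf 1=(1+o(1))(3q)^2$ for both values of $r$.

**Second differences.** Split the coordinates into $q$ consecutive triples. Let $\mathcal W$ be the span of the $q$ vectors that equal $(1,-2,1)$ on one triple and vanish elsewhere. These are analogues of the "$\pm\epsilon$" example of Davidson and Dym (2025).

The $C_r$-inner product of two such vectors is a fourth central difference of $k_{(L-2)r}(\cos\theta)$, with step $\xi$, taken at a multiple of $3\xi$. By Lemma 2.1, this function equals $b(L-2)r|\theta|^3$ plus a $C^4$ function. The fourth difference of $|\theta|^3$ is $8\xi^3$ at $0$ and vanishes at the other multiples of $3\xi$. The Gram matrix is therefore $8b(L-2)r\xi^3I$, up to entries of size $O(\xi^4)$. Since $q\xi\to0$, uniformly on $\mathcal W$ we have
$$w^\top C_rw=(1+o(1))\,\tfrac43b(L-2)r\,\xi^3\|w\|^2.\tag{5}$$

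**A sphere for both forms.** We use the classical fact that an ellipsoid has a spherical section of half its dimension. Let $r_1=\max(R,R')$ and $r_2=\min(R,R')$. Choose a $2p$-dimensional subspace of $\mathcal W$ that is orthogonal to $\mathbf 1$ for both forms. Take a $C_{r_2}$-orthonormal basis of it that diagonalizes $C_{r_1}$, with eigenvalues $\lambda_1\le\dots\le\lambda_{2p}$.

For each $i\le p$, some $C_{r_2}$-unit combination of basis vectors $i$ and $p+i$ has squared $C_{r_1}$-norm $\lambda_p$. Multiply these $p$ vectors by $\xi^2$ and make them the columns of a matrix $\Lambda$. Then
$$\Lambda^\top C_{r_2}\Lambda=\xi^4I,\qquad \Lambda^\top C_{r_1}\Lambda=\lambda_p\xi^4I .$$
By (5), $\lambda_p\to r_1/r_2>1$ and $\|\Lambda\zeta\|^2=O(\xi)$. We may therefore take $w=\mathbf 1+\Lambda\zeta$.

This gives the required inner products, with $s_r\asymp c_*q\ge c$. The ratio $\eta_r/(1-\eta_r)$ is $(1+o(1))\xi^4/(3q)^2$ for $r_2$, and is larger by a factor $r_1/r_2+o(1)$ for $r_1$. Finally, $\eta_r\asymp q^{-10}$ and $J\ge p^{13}$, so $\eta_r^{5/2}J^2\ge cq\to\infty$. ∎

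### A.3 Proof of Proposition 3.2

Before rescaling, each forest has $O(J^2)$ nodes, degrees $O(J)$ and bounded features. Its mass is $O(J^{L+2})$, so the rescaled mass is at most $1/2$. We work with unscaled features until the end of each estimate.

**Only the hubs matter.** A hub is at distance $L$ from every nonzero feature in its tree, so its state vanishes through round $L-1$. Through round $L$, the states in leg $i$ thus depend only on that leg and are proportional to $w_i$. In $G^\pm$, the two copies of leg $i$ have weights summing to $2$. Hence the non-hub nodes contribute equally to $G^+$ and $G^-$, both in $f_R$ and in $\Psi_{R'}$.

Under $r$ layers, the hub of $S(w,U)$ has in round $L$
$$\|x\|^2=\sigma_r^2E_r(w),\qquad\text{where }\sigma_r=c_{\rm hub}Ns_r\ge c .$$
The form $E_r$ is circulant, and $a\in\{a^+,a^-\}$ has mean zero. Therefore
$$E_r(\mathbf 1\pm a)=E_r(\mathbf 1)+E_r(a),\qquad 1/\pi\le E_r(\mathbf 1)\le1.\tag{6}$$

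**Proof of (3).** On $[0,2\pi]$ we have $K_r(\theta)=k_r(1-\delta^2/2)$ with $\delta=2\sqrt{\eta_r}\sin(\theta/2)$. By Lemma 2.1, each derivative of $K_r$ is bounded there uniformly in $\eta_r$. The odd derivatives vanish at $\pi$, and at $0^+$
$$K_r'=0,\qquad K_r'''=6br\eta_r^{3/2},\qquad K_r^{(5)}=120\,br\,\eta_r^{3/2}\big(\eta_r\beta_r-\tfrac18\big).$$
Integrating by parts eight times gives the Fourier coefficients
$$\widehat K_r(m)=\frac1\pi\int_0^\pi K_r(\theta)\cos m\theta\,d\theta=\frac{6br\eta_r^{3/2}}{\pi m^4}\left[1-\frac{20(\eta_r\beta_r-\frac18)}{m^2}+O\big(\eta_r^{-3/2}m^{-4}\big)\right].$$
The vector $v^+$ has frequencies $\pm J$ modulo $4J$, and $v^-$ has frequency $2J$. Summing over positive odd $j$,
$$E_r(v^+)=\sum_j\widehat K_r(jJ)\asymp\eta_r^{3/2}J^{-4},\qquad E_r(v^-)=2\sum_j\widehat K_r(2jJ).$$
Let $Z_s=\sum_j j^{-s}$, over the same range. Since $\eta_r^{-3/2}J^{-4}=o(\eta_rJ^{-2})$,
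$$8\rho_r=1+\frac{15Z_6}{Z_4}\cdot\frac{\eta_r\beta_r-\frac18}{J^2}+o(\eta_rJ^{-2}).$$
The larger of $R,R'$ has the strictly larger $\beta$ and the weakly larger $\eta$. As $\beta_r>0$, this gives $|\rho_R-\rho_{R'}|\ge c\eta_RJ^{-2}$. Consequently
$$|E_R(a^+)-E_R(a^-)|=E_R(v^+)\,|\rho_{R'}-\rho_R|\ge c\eta_R^{5/2}J^{-6}\ge J^{-8}.$$
By (6), the two hubs of $G^+$ have equal norms, as do the two hubs of $G^-$. These two values differ by at least $cJ^{-8}$. Rescaling proves (3).

**Proof of (4).** Now use $R'$ layers, and drop this subscript. By construction $E(a^+)=E(a^-)$. So by (6), all four hubs have the same norm, which is $\asymp\sigma$ and does not depend on $U$.

Take two isometries $U,U'$, and put $\omega=\|U^\top U'\|_{\rm op}$. The number $y=\zeta_i\cdot\zeta_j'$ satisfies $|y|\le\omega$, and is a trigonometric polynomial of degree one in each of $\theta_i,\theta_j$. With $t=1-\eta+\eta y$, the outputs of the corresponding roots in round $L-1$ satisfy
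$$\langle h,h'\rangle=s^2k(t),\qquad\langle\psi,\psi'\rangle=\langle\tau(\zeta_i),\tau(\zeta_j')\rangle P(t)+s^2Q(t).$$
As series in $y$, the functions $k(t),P(t),Q(t)$ have nonnegative coefficients with bounded sums. Dropping the powers of $y$ of degree at least $J-1$ costs $O(s^2\omega^{J-1})$. Since $\tau$ is affine, what remains has degree below $J$ in each angle. It is annihilated by summation against $a^+$ or $a^-$ in either index.

Now compare the hubs of $S(w,U)$ and $S(w',U')$, as $w,w'$ range over $\mathbf 1\pm a^+$ and $\mathbf 1\pm a^-$. We have shown that $\langle x,x'\rangle$ and $\langle\tau,\tau'\rangle$ vary by $O(\sigma^2\omega^{J-1})$, while $\|x\|$ and $\|x'\|$ do not vary. The cosine of $x$ and $x'$ lies in $[0,1]$. By (1), (2) and the Hölder bound, $\langle\psi,\psi'\rangle$ varies by $O(\sigma^2\omega^{(J-1)/2})$.

The vector $\Delta(U)=\Psi_{R'}(G^+(U))-\Psi_{R'}(G^-(U))$ is a combination of four hub features with coefficients $1,1,-1,-1$. After rescaling, $\sigma=O(1)$, so
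$$|\langle\Delta(U),\Delta(U')\rangle|\le C\omega^{(J-1)/2}.$$

Let $U,U'$ be independent and uniform, and put $\nu=J^{-1/4}$. If $\omega>1-\nu^2/8$, the two great circles come within distance $\nu/2$. Fix a $\nu/4$-net of the unit circle of size $O(1/\nu)$. Some image of a net point under $U$ is then within $\nu$ of some image under $U'$. Two independent uniform points of $S^{p-1}$ are that close with probability at most $\nu^{p-1}$. Since $p\log J=o(\sqrt J)$,
$$\mathbb E\,\omega^{(J-1)/2}\le C\nu^{p-3}+e^{-c\sqrt J}\le CJ^{-(p-3)/4}.$$
Finally, identify $g$ with its coefficient vector, and let $\chi(U)$ be the sign of $\langle g,\Delta(U)\rangle$. Then
$$\mathbb E|\langle g,\Delta(U)\rangle|=\langle g,\mathbb E\,\chi(U)\Delta(U)\rangle\le\|g\|_{R'}\big(\mathbb E|\langle\Delta(U),\Delta(U')\rangle|\big)^{1/2},$$
which proves (4). ∎

### A.4 Proof of Theorem 4.2

**The distribution.** Choose $R'\ne R$ with probability proportional to $2^{-R'}$. Among the $J$ for which Proposition 3.2 holds for this pair, choose one with probability proportional to $J^{-2}$. Choose a uniform $U$ and a fair sign, and take $G^\pm(U)$.

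Add one isolated node with feature $v/(2L+2)$, where $v$ is independent and uniform on a great-circle arc of length $\pi/4$ starting at $e$. This node has total mass $1/2$, so the graph is in $\mathcal G$. Adding the same isolated node to both graphs of a pair does not affect (3) or (4).

**Predictors have polynomial norm.** Fix any number $r$ of layers, and let $\mathbf\Theta$ be the kernel matrix of $\Theta_r$. We bound its least eigenvalue by the standard device of taking high powers of inner products.

Let $z(v)$ be the direction $\hat x^{(L)}$ of the isolated node. Then $\langle z(v),z(v')\rangle=k_{(L-1)r}(v\cdot v')$, so $\|z(v)-z(v')\|\ge c\|v-v'\|$ by Lemma 2.1. Thus $z(v)$ lies in any fixed ball of radius $s$ with probability $O(s)$. If $y$ is the direction $\hat x^{(L)}$ of any fixed node, then $\langle y,z(v)\rangle\ge0$, and
$$\mathbb E\langle y,z(v)\rangle^m\le\mathbb E\,e^{-m\|y-z(v)\|^2/2}\le Cm^{-1/2}.$$

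Let $z_i$ be the direction of the isolated node of $G_i$. For even $m$, define
$$g_i(G)=\sum_u\|x_u^{(L)}\|\,\langle\hat x_u^{(L)},z_i\rangle^m .$$
Lemma 2.1 gives $\|g_i\|_r\le Cm^{5/4}$. The matrix $(g_i(G_j))_{ij}$ equals $I/(2L+2)$ plus a matrix with nonnegative entries. Each of these entries has expectation $O(m^{-1/2})$, because $z_i$ is independent of all other nodes and each graph has mass at most $1$.

By Markov's inequality, these entries sum to at most $1/(4L+4)$, except with probability $O(n^2m^{-1/2})$. In that case, for every $\alpha\in\mathbb R^n$,
$$c\|\alpha\|^2\le\sum_{i,j}\alpha_i\alpha_jg_i(G_j)\le Cm^{5/4}\sqrt n\,\|\alpha\|\sqrt{\alpha^\top\mathbf\Theta\alpha}.$$
Letting $m\to\infty$ shows that $\mathbf\Theta$ is almost surely invertible. Taking $m$ to be a large multiple of $n^6$ shows that $\lambda_{\min}(\mathbf\Theta)\ge cn^{-16}$ with probability at least $1-1/n$.

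Since $|y_i|\le1$, every $\Theta_r$-predictor has $\sum_ig(G_i)^2\le4n$. On the event above it satisfies $\|g\|_r^2\le4n/\lambda_{\min}(\mathbf\Theta)$, and so $\|g\|_r\le Cn^9$.

**Part 1.** The kernel regression predictor is the interpolant of least norm. Its norm is at most $\|f_R\|_R\le1$, so Theorem 4.1 applies with $B=1$.

**Part 2.** By (3), the losses of $g$ on the two graphs of a pair sum to at least $J^{-L-12}-|g(G^+)-g(G^-)|$. The component $(R',J)$ has probability at least $cJ^{-2}$. By (4), every $g$ with $\|g\|_{R'}\le Cn^9$ satisfies, for all large $J$,
$$\mathcal L_{\mathcal D}(g)\ge cJ^{-2}\big(J^{-L-12}-Cn^9J^{-(p-3)/8}\big).$$

If $L\ge3$, take $J=\lceil\log n\rceil^{13}$, so that $p=\lceil\log n\rceil$. The subtracted term is $\exp(-\Omega(\log n\log\log n))$. For large $n$ the loss is at least $(\log n)^{-13(L+15)}$.

If $L=2$ and $d\ge232$, take $J=\lceil n^{160/d}\rceil$. The ratio of the subtracted term to $J^{-14}$ is $Cn^9J^{-(d-116)/8}\le C/n$. For large $n$ the loss is at least $cJ^{-16}\ge n^{-2600/d}$.

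In both cases $C_0=2600$ suffices. ∎

### A.5 Proof of Theorem 4.3

We prove the following approximation result.

**Proposition A.1.** Let $\|f\|_R\le1$ and $0<\varepsilon<1/2$. There is a $g$ with $\sup_{\mathcal G}|f-g|\le\varepsilon$ and $\|g\|_{R'}\le B(\varepsilon)$, where
$$B(\varepsilon)=C\ \text{ if }L=1,\qquad B(\varepsilon)=\varepsilon^{-C}\ \text{ if }L=2,\qquad B(\varepsilon)=\exp(\varepsilon^{-C})\ \text{ for every }L.$$

To deduce the theorem, minimize $\frac1n\sum_i(g(G_i)-y_i)^2+(\varepsilon/B)^2\|g\|_{R'}^2$. The minimum is at most $2\varepsilon^2$. So the minimizer has empirical loss $O(\varepsilon)$ and norm $O(B)$. Apply Theorem 4.1, with $\varepsilon=n^{-1/2}$ if $L=1$ and with $B(\varepsilon)=n^{1/4}$ otherwise.

In proving the proposition, it suffices to reach error $O(\varepsilon)$. Primes on $x,\tau,h,\psi$ now indicate $R'$ layers.

#### Polynomials

A polynomial on a Hilbert space is a finite sum $\Pi(z)=\sum_jS_jz^{\otimes j}$ with Hilbert–Schmidt operators $S_j$. It may be vector-valued. Its *size* is the infimum of $\sum_j\|S_j\|_{\rm HS}$ over all such representations. Size is subadditive, is submultiplicative under tensor products, and bounds $\Pi$ on the unit sphere.

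Consider unit vectors $z$ with $t=\langle z,z_0\rangle\ge c$, for a fixed unit vector $z_0$. Truncate the binomial series in
$$1=t\,\big(1-(1-t^2)\big)^{-1/2}.$$
This approximates $1$ within $\varepsilon'$ by an odd polynomial of degree $O(\log(1/\varepsilon'))$ and size $(1/\varepsilon')^{O(1)}$.

Let $\Pi$ have size at most $B$, where $B\ge1$. Multiplying its part of one parity by this approximation, with $\varepsilon'=\varepsilon/B$, makes it purely even or purely odd, as we choose. The error is at most $\varepsilon$, the degree grows by $O(\log(B/\varepsilon))$, and the size becomes $(B/\varepsilon)^{O(1)}$. By (2), this applies to the vectors $z=\hat x'$ of any round.

Lemma 2.1 and (1) convert a polynomial of degree $m\ge1$ and size $B$ into features of $\Theta_{R'}$ in two ways:

- If $\Pi$ is even, then $\|x'\|\Pi(\hat x')=Ah'$ for an operator with $\|A\|_{\rm HS}\le Cm^{5/4}B$. Moreover, $h'$ is the image of $\psi'$ under a linear contraction.
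- If $\Pi$ is odd and scalar, then $\langle a,\tau'\rangle\Pi(\hat x')$ is a linear functional of $\psi'$ of norm at most $Cm^{3/4}B\|a\|$.

#### Any Number of BLOCKs

We claim that for every $\ell\le L$ and every $\varepsilon$ there is an operator $A$ with $\|A\|_{\rm HS}\le\exp(\varepsilon^{-C})$ such that, for all nodes of all graphs,
$$\big\|(h_u^{(\ell)},\psi_u^{(\ell)})-Ah_u'^{(\ell)}\big\|\le\varepsilon M_u^{(\ell)}.$$
Summing over nodes and pairing with the coefficient vector of $f$ then gives the third bound of Proposition A.1.

The claim is clear for $\ell=0$, since $d$ is fixed. For the induction step, use the claim for $\ell-1$ with accuracy $c\varepsilon^2$. Nodes of mass zero need no treatment. At the other nodes, aggregate and divide by $\|x'\|\asymp M_u^{(\ell)}$. With $z=\hat x'$, we get
$$(x,\tau)/\|x'\|=(A_1z,A_2z)+O(\varepsilon^2),\qquad\|A_1z\|\asymp1,\quad\|A_2z\|=O(1).$$

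The map $(x,\tau)\mapsto(h,\psi)$ in (1) is positively homogeneous. By Lemma 2.1 it is $\frac12$-Hölder on this range. So we may evaluate it at $(A_1z,A_2z)$, at a cost of $O(\varepsilon)$. Dropping the tensor powers above $K=\lceil\varepsilon^{-4}\rceil$ costs another $O(\varepsilon)$. The remaining components are fixed multiples of
$$\|A_1z\|^2\,\|A_1z\|^{-j-1}(A_1z)^{\otimes j}\qquad\text{and}\qquad\|A_1z\|^{-j}\,A_2z\otimes(A_1z)^{\otimes j},\qquad j\le K.$$

Replace $\|A_1z\|^{-1}$ by a truncated binomial series in $\|A_1z\|^2$ with relative error $\varepsilon/K$. Each component changes by a factor $1+O(\varepsilon)$. The quadratic form $\|A_1z\|^2$ has size at most $\|A_1\|_{\rm HS}^2$. We therefore obtain a polynomial in $z$ of degree $\varepsilon^{-O(1)}$ and size $\exp(\varepsilon^{-O(1)})$. Making it even and converting it as above proves the claim for $\ell$.

#### One BLOCK

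Pad the features with zeros so that $d\ge3$, and let $\Omega$ be the set of unit vectors in the cone. For finitely supported signed measures on $\Omega$, write $A[\mu,\nu]=\iint A(v\cdot v')\,d\mu\,d\nu$. Let $F_r(t)=tP_r(t)+Q_r(t)$ be the fully-connected tangent kernel.

We use two published facts about eigenvalues on spherical harmonics of degree $j$:

- Suppose $A$ is smooth on $[-1,1)$ and is given near $1$ by a convergent series in $(1-t)^{1/2}$, whose first non-integer power is $(1-t)^s$. Then its eigenvalues are $O((j+1)^{1-d-2s})$ (Bietti and Bach, 2021, Theorem 1).
- For even $j$, the eigenvalues of $k_1$ and $F_1$ are $\asymp(j+1)^{-d-2}$ and $\asymp(j+1)^{-d}$, respectively (Bach, 2017; Bietti and Mairal, 2019).

Inner products on $\Omega$ stay away from $-1$, so we may smoothly cut off each kernel near $-1$. The first fact then applies to $F_r$ with $s=1/2$ and to $k_r$ with $s=3/2$.

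For lower bounds, $k_r$ and $F_r$ dominate $2^{1-r}k_1$ and $2^{1-r}F_1$ coefficientwise. A measure on $\Omega$ is recovered from its even part by multiplication with a fixed smooth function, so the two have comparable Sobolev norms. The two facts together give
$$k_r[\mu,\mu]\asymp\|\mu\|^2_{H^{-(d+2)/2}},\qquad F_r[\mu,\mu]\asymp\|\mu\|^2_{H^{-d/2}}.\tag{7}$$

Represent a graph by the measure $\sum_u\|x_u^{(1)}\|\,\delta_{\hat x_u^{(1)}}$, which does not depend on $R$. For $L=1$, (7) then gives $\Theta_R\preceq C\Theta_{R'}$, and we can take $g=f$.

#### Two BLOCKs

Let $\mathcal H$ be the completion of the signed measures under $k_{R'}[\cdot,\cdot]$. By (7), $k_R[\mu,\nu]=\langle\mu,W\nu\rangle$ for an operator with $cI\preceq W\preceq CI$. Write $\|\mu\|_W^2=\langle\mu,W\mu\rangle$.

The $\delta^3$ terms cancel in $k_R-(R/R')k_{R'}$. After the cutoff, this kernel therefore has eigenvalues $O((j+1)^{-d-4})$. Grouping the degrees $2^i\le j+1<2^{i+1}$ and using (7) gives
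$$W=\frac R{R'}I+\sum_{i\ge0}T_i,\qquad\|T_i\|_{\rm op}\le C4^{-i},\qquad\operatorname{rank}T_i\le C2^{di}.\tag{8}$$

**Step 1: reduction to kernel sections.** We use the perceptron argument. Start from $\tilde f=0$. While some $G\in\mathcal G$ has $|f(G)-\tilde f(G)|>\varepsilon$, add $\pm\frac{\varepsilon}{1+LR}\Theta_R(\cdot,G)$ to $\tilde f$, with the sign of $f(G)-\tilde f(G)$. Each step decreases $\|f-\tilde f\|_R^2$ by at least $\varepsilon^2/(1+LR)$. The process stops with coefficients of total absolute value at most $1/\varepsilon$.

After replacing $\varepsilon$ by $\varepsilon^2$, it thus suffices to approximate each section $\Theta_R(\cdot,G_0)$ with norm $\varepsilon^{-O(1)}$. With jumping knowledge, the summands from rounds $0$ and $1$ are covered by the one-BLOCK case.

In round $2$, represent a node by
$$\mu_u=c_u\sum_{v\in\mathcal N[u]}\|x_v^{(1)}\|\,\delta_{\hat x_v^{(1)}},$$
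which we identify with $x_u'^{(2)}\in\mathcal H$. The kernel between two nodes under $R$ layers is
$$F_R[\mu,\mu_0]\,P_R(\cos\alpha)+\|\mu\|_W\|\mu_0\|_W\,Q_R(\cos\alpha),$$
where $\alpha$ is their angle in the $W$-norm.

Let $z=\hat\mu$ and $z_0=\hat\mu_0$. By (7), $F_R[\mu,z_0]$ is a linear functional of $\tau'$ with norm $O(1)$. Also $\sum_u\|\mu_u\|\le1$ in each graph of $\mathcal G$. By the conversions above, it remains to approximate
$$P_R(\cos\alpha)\qquad\text{and}\qquad\|z\|_W\,Q_R(\cos\alpha)\tag{9}$$
within $\varepsilon$ by polynomials in $z$ of degree and size $\varepsilon^{-O(1)}$, uniformly in $z_0$.

**Step 2: polar coordinates.** Write $z=tz_0+sy$, where $y\perp z_0$ is a unit vector and $s=\sqrt{1-t^2}$. Define
$$l(z)=\frac{\langle z,Wz_0\rangle}{\|z_0\|_W},\qquad q(y)=\langle y,Wy\rangle-l(y)^2 .$$
We have $l(z)\in[c,C]$, because the measures are nonnegative and $k_R\ge c$ on $\Omega\times\Omega$. We also have $q(y)\in[c,C]$, because $q(y)$ is the squared $W$-distance from $y$ to the line through $z_0$. Moreover,
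$$\|z\|_W^2=l(z)^2+s^2q(y),\qquad\tan\alpha=s\sqrt{q(y)}\,/\,l(z).$$

By Lemma 2.1, the functions in (9) have the forms $1+sH_1(s,l,q)$ and $Rl+sH_2(s,l,q)$, where $H_1,H_2$ are analytic near $[0,1]\times[c,C]^2$. Truncated Chebyshev expansions approximate $H_1,H_2$ within $\varepsilon$. They have degree $O(\log(1/\varepsilon))$, and their monomial coefficients have total absolute value $\varepsilon^{-O(1)}$.

The function $l$ has size $O(1)$. Truncating the series of $s=\sqrt{1-t^2}$ after $K$ terms gives size at most $2$ and error $O(K^{-1/2})$. So the powers of $l$ and $s$ that occur have polynomial cost. It remains to approximate $s\,q(y)^j$, for $j=O(\log(1/\varepsilon))$, within any prescribed fixed power of $\varepsilon$.

**Step 3: powers of $q$.** By (8), $q=\sum_{i\ge0}q_i$ on unit vectors, where
$$q_0(y)=R/R'-l(y)^2+\langle y,T_0y\rangle,\qquad q_i(y)=\langle y,T_iy\rangle\quad(i\ge1).$$
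Here $|q_i|\le C4^{-i}$, and $q_i$ has size at most $C2^{di}$.

Expand $q^j$, and keep the products $q_{i_1}\cdots q_{i_j}$ with $i_1+\dots+i_j\le D$. The discarded products sum in absolute value to at most $2^{-D}(2C)^j$. The retained ones have total size at most $2^{(d+1)D}(2C)^j$. Taking $D=O(\log(1/\varepsilon))$ gives an even polynomial in $y$ of the required accuracy, with degree at most $2j$ and size $\varepsilon^{-O(1)}$.

**Step 4: from $y$ to $z$.** Consider one nonconstant term $\langle S,y^{\otimes2m}\rangle$ of this polynomial. We may assume $S\in(z_0^\perp)^{\otimes2m}$. Define
$$\Pi(z)=\langle S,z^{\otimes2m}\rangle\sum_{k=0}^K\binom{k+m-1}{k}t^{2k}.$$
For $s>0$, we have $\Pi(z)=\langle S,y^{\otimes2m}\rangle\Pr[Y\le K]$, where $Y$ is negative binomial with mean $mt^2/s^2$. By Markov's inequality,
$$s\,\big|\Pi(z)-\langle S,y^{\otimes2m}\rangle\big|\le\|S\|\,s\sqrt{\Pr[Y>K]}\le\|S\|\sqrt{m/K}.$$
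The resulting bound is trivial when $s=0$.

To bound the size, represent $\langle S,z^{\otimes2m}\rangle t^{2k}$ by the average of $S\otimes z_0^{\otimes2k}$ over all placements of the factors $z_0$. These $\binom{2k+2m}{2m}$ tensors are mutually orthogonal, so their average has norm $\|S\|\binom{2k+2m}{2m}^{-1/2}$. Vandermonde's identity gives
$$\binom{k+m-1}{k}\le\binom{k+m}{m}\le\binom{2k+2m}{2m}^{1/2}.$$
Hence $\Pi$ has size at most $(K+1)\|S\|$.

Take $K=\varepsilon^{-O(1)}$, and replace the remaining factor $s$ by its truncated series. This approximates (9) with degree and size $\varepsilon^{-O(1)}$, which completes the proofs of Proposition A.1 and Theorem 4.3. ∎
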